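# The Exact Sample Size for Screening With High-Dimensional Matrix Responses of Unknown Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines how many subjects are needed to retain an active covariate when a Gaussian matrix response is regressed on a very large number of covariates. The answer is an explicit function of the coefficient matrix, given by the discriminant of an expected characteristic polynomial. It is sharp to a factor $1+o(1)$, uniformly over both dimensions of the response and over all coefficient matrices, whatever their rank. Below this sample size every procedure fails, even one that knows the singular values. Above it, one explicit marginal statistic succeeds without knowing them, provided that other covariates leak little signal into the marginal estimates. The same statistic gives an asymptotically uniformly most powerful invariant test as the significance level tends to zero. In contrast, the spectral and Frobenius norms can both lose an unbounded factor on the same matrix. The proof is a dimension-free comparison between the diffusion of singular values and a deterministic flow of polynomial roots.

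**KEYWORDS:** Adaptive testing; Finite free convolution; Matrix linear regression; Spherical integral; Sure screening.

## 1. Introduction

An imaging genetic study records a $p\times q$ image or connectivity matrix $Y_i$ and $s$ covariates on each of $n$ subjects, with $s$ in the millions. Kong, An, Zhang, and Zhu (2020) studied the model

$$Y_i=\sum_{l=1}^s x_{il}B_l+E_i,\qquad i=1,\dots,n,\tag{1}$$

in which $\mathcal M=\{l:B_l\neq0\}$ has a small size $s_0$. Extending Fan and Lv (2008), they screened covariates by the spectral norm of $\widehat B_l=n^{-1}\sum_i x_{il}Y_i$. In their simulations this outperformed the Frobenius norm. Their sure screening theorem does not explain the gain, since it bounds one norm by the other and requires a marginal effect with $n\|B\|_{op}^2\gg pq\log s$. Two questions remain. How many subjects does a given coefficient matrix really require? And which statistic should be used when its spectrum is unknown?

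Related results fall into two groups. The first concerns testing in spiked models with comparable dimensions. Optimal power at a fixed level is known for finitely many subcritical spikes (Onatski, Moreira, and Hallin 2014; Banerjee and Ma 2018; Johnstone and Onatski 2020; Jung, Chung, and Lee 2023). Error exponents of the largest-root test are known for one spike (Bianchi et al. 2011). Screening, however, operates at a level of order $1/s$, where outliers and the bulk of the spectrum may both matter.

The second group concerns spherical integrals and the mutual information of matrix denoising. Limits are known for sublinear rank (Husson and Ko 2022) and for rank proportional to the dimensions (Guionnet and Huang 2023; Pourkamali and Macris 2024). For symmetric matrices of proportional rank, Pourkamali, Barbier, and Macris (2023) express the limit through a free convolution, and our formula is a finite counterpart of theirs. These limits leave an error $o(\text{rank}\times\text{dimension})$, which may far exceed $\log s$.

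This article makes three contributions.

- We give the critical sample size for screening in closed form. No relation between $p$, $q$, $s$ and the rank is assumed, and the spectrum need not converge.
- We construct a single statistic that attains it for every coefficient matrix. It is a dimension-free spectral analog of the universal test of Hoeffding (1965).
- We show that the same formula approximates the Kullback–Leibler information in the singular values, with an error bound free of $p$, $q$ and the rank.

We borrow several ideas from finite free probability. The polynomial below is a rectangular convolution in the sense of Gribinski and Marcus (2022), and its evolution is the heat flow studied by Cuenca and McSwiggen (2026). The log-discriminant as an entropy, and the stochasticity of Jacobians of root maps, appear in Gribinski (2019) and Garza-Vargas, Srivastava, and Stier (2026). Our main technical contribution is the dimension-free comparison of this flow with the random singular values.

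Section 2 describes the method, Section 3 states its properties, and Section 4 discusses limitations. All proofs are in the appendices.

## 2. Methodology

### 2.1. The Smoothed Spectrum and Its Energy

Assume $p\le q$ and put $a=q-p+1$. Let $Z$ be a $p\times q$ matrix of independent $N(0,1)$ entries, with law $\gamma$. For $A\in\mathbb R^{p\times q}$ and $\tau\ge0$, define

$$\begin{aligned}f_{A,\tau}(w)&=E\det\{wI-(A+\sqrt\tau Z)(A+\sqrt\tau Z)^T\}\\&=\sum_{k=0}^p(-1)^kw^{p-k}\sum_{j=0}^k\binom{p-j}{k-j}\frac{(q-j)!}{(q-k)!}\tau^{k-j}e_j(AA^T).\end{aligned}\tag{2}$$

Here $e_j$ is the $j$th elementary symmetric function of the eigenvalues, and the second line follows from the Cauchy–Binet formula. For $\tau>0$ the roots are positive and simple (Lemma 1). Their ordered square roots form a vector $\Phi_\tau(A)$ in $\mathcal C=\{z_1>\dots>z_p>0\}$. Set

$$\Psi_t(A)=\Phi_{1-e^{-2t}}(e^{-t}A).$$

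On $\mathcal C$ define the convex functions

$$V(z)=-\sum_{j<k}\log(z_j^2-z_k^2)-a\sum_j\log z_j,\qquad H(z)=\tfrac12|z|^2+V(z)-c_{p,q},$$

where $c_{p,q}$ makes $\min H=0$. Our statistic and our measure of signal strength are

$$S_t(A)=H(\Psi_t(A)),\qquad D(M)=H(\Phi_1(M)).$$

The minimizer of $H$ is $\Phi_1(0)$. Writing $\operatorname{disc}$ for the discriminant, we therefore have

$$D(M)=\frac12\|M\|_F^2-\frac12\log\frac{\operatorname{disc}f_{M,1}}{\operatorname{disc}f_{0,1}}-\frac a2\log\frac{f_{M,1}(0)}{f_{0,1}(0)}.\tag{3}$$

Computing $S_t$ requires one characteristic polynomial, the triangular linear map (2), and one discriminant.

### 2.2. Screening Method

Let $\sigma^2$ be the noise variance. Given a budget $d<s$ and a small $t>0$, let $\widehat{\mathcal M}$ consist of the $d$ covariates with the largest values of $S_{2t}(\sqrt n\widehat B_l/\sigma)$.

Put $L=\log(s/d)$. For $B\ne0$, the *critical sample size* $n^*(B)$ is the solution $n>0$ of

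$$D(\sqrt nB/\sigma)=L.\tag{4}$$

It exists and is unique by (A.2) below.

## 3. Theoretical Properties

Throughout, $C$ denotes an absolute constant that may change from line to line, and $t_0>0$ is a sufficiently small absolute constant.

### 3.1. Sure Screening at the Critical Sample Size

Let $R_l=(\sigma\sqrt n)^{-1}\sum_{m\neq l}(\sum_ix_{il}x_{im})B_m$ be the signal that other covariates leak into the $l$th marginal estimate. We use the following assumptions.

(A0) The design is fixed, with $\sum_ix_{il}^2=n$. The entries of the $E_i$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.

(A1) $L^{-1/500}\le t\le t_0$.

(A2) The set $\mathcal B=\{l:\|R_l\|_F>t\sqrt L\}$ is disjoint from $\mathcal M$, and $s_0+|\mathcal B|\le d/2$.

*Remarks.* Assumption (A1) allows $t\to0$ whenever $s/d\to\infty$. Assumption (A2) is a partial orthogonality condition and is used only in Theorem 1. As an example, suppose that sample correlations are $O(\sqrt{\log s/n})$, that $d\le\sqrt s$, and that the active matrices have bounded rank and critical sample sizes of order $n$. By Corollary 1, $\mathcal B$ is then empty when $s_0^2(q+\log s)=o(t^2n)$.

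**Theorem 1 (Sure screening).** Under (A0)–(A2), with probability at least $1-(s_0+2)e^{-t^2L/2}$, the set $\widehat{\mathcal M}$ contains every $l\in\mathcal M$ for which $n\ge e^{24t}n^*(B_l)$.

**Theorem 2 (Impossibility).** Assume (A0) and (A1). Fix any coefficients supported on at most $s/2$ covariates. Add one more active covariate $l^*$, chosen uniformly among the others, with coefficient $O_1BO_2$ for independent Haar orthogonal $O_1,O_2$. If $n\le e^{-8t}n^*(B)$, then every procedure that selects at most $d$ covariates selects $l^*$ with probability at most
$$(t^3L)^{-1}+2e^{-tL}.$$
This holds even if the procedure knows $B$ and all the fixed coefficients.

Theorems 1 and 2 place a sharp transition at $\{1+o(1)\}n^*(B)$, where the $o(1)$ does not depend on $p$, $q$ or $B$. Asymptotically, not knowing the rank and the singular values costs no subjects.

### 3.2. Theory for a Single Covariate

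Both theorems follow from a result on testing $M=0$ from $M+Z$. Let $P_M$ be the law of $O_1MO_2+Z$, and let $\ell_M=dP_M/d\gamma$.

**Theorem 3 (Universal optimality).** Let $t$ and $L$ satisfy (A1). For all $p\le q$ and all $M\in\mathbb R^{p\times q}$:

(i) $P\{S_t(Z)\ge(1+t)L\}\le e^{-(1+t/2)L}$.

(ii) If $D(e^{-4t}M)\ge L$, then $P\{S_t(M+Z)\le(1+t)L\}\le e^{-t^2L/16}$.

(iii) If $D(e^{4t}M)\le L$, then $P_M\{\log\ell_M>(1-t)L\}\le(t^3L)^{-1}$. Hence every test of level $e^{-L}$ has power at most $(t^3L)^{-1}+e^{-tL}$ against $P_M$.

A test based on singular values has the same power at $M$ as against $P_M$. So if any such test of level $e^{-L}$ has nonvanishing power at $M$ as $L\to\infty$, then our test has power tending to one at $e^{8t}M$.

Let $K(M)=\int\log\ell_M\,dP_M$ be the Kullback–Leibler information.

**Theorem 4 (Information formula).** For all $p\le q$, all $M$ and all $0<t\le t_0$,
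$$D(e^{-4t}M)-t^{-500}\le K(M)\le D(e^{4t}M)+t^{-500}.$$

The mutual information between $O_1MO_2$ and its noisy observation is $\|M\|_F^2/2-K(M)$. Theorem 4 thus evaluates it by one formula at every rank and aspect ratio.

### 3.3. Comparison With Norm-Based Screening

**Corollary 1.** Let $L\ge t_0^{-500}$.

(i) If $B$ has rank $r$, then $n^*(B)\le C\sigma^2(rq+L)/\|B\|_F^2$.

(ii) Let $p=q\to\infty$ and $L=p^{4/3}$, and let $B$ have $\lceil p^{1/3}\rceil$ equal nonzero singular values. Consider the level-$e^{-L}$ tests that reject for a large spectral norm or a large Frobenius norm of $\sqrt nB/\sigma+Z$. Both have power tending to zero whenever $n=o(p^{1/3}n^*(B))$.

Choosing the better of the two norms in hindsight can therefore still lose a polynomial factor.

## 4. Discussion

We have identified the critical sample size for screening in model (1), together with one statistic that attains it for every spectrum. The results have three limitations. First, the noise is Gaussian with known covariance, which we take to be white after a linear transformation. The proof of Theorem 1 uses only the norm of $R_l$, so plug-in errors of that size are also tolerated. Second, achievability requires (A2), although the lower bound holds for every design. Third, the exponent in (A1) is crude. The theorems therefore do not prescribe $t$ at practical values of $s$, and we report no numerical study.

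## Appendix A: Auxiliary Lemmas

Covariates do not appear in this appendix, and $x,x'$ denote points of $\mathcal C$, identified with diagonal $p\times q$ matrices. Write $\delta_i(x)=x_i-x_{i+1}$.

**Lemma 1.** For $\tau>0$, $\Phi_\tau(A)$ lies in $\mathcal C$, is smooth in $(\tau,A)$, and is 1-Lipschitz in $A$ for the Frobenius norm. Moreover,

$$\partial_\tau\Phi_\tau=-\tfrac12\nabla V(\Phi_\tau),\qquad\partial_u\Psi_u=-\nabla H(\Psi_u),\qquad\Psi_u(\Phi_1(M))=\Phi_1(e^{-u}M).\tag{A.1}$$

*Proof.* Formula (2) says that $f_{A,\tau}=e^{-\tau\mathcal T}\det(wI-AA^T)$, where $\mathcal T=w\partial_w^2+a\partial_w$. This operator is rectangular convolution with a scaled Laguerre polynomial, so it preserves the property of having only nonnegative roots (Gribinski and Marcus 2022, Theorem 2.3 of the arXiv version). By (2), zero is not a root.

Suppose that $w_0>0$ has multiplicity $m\ge2$. As $\epsilon\downarrow0$, the polynomial $\epsilon^{-m/2}f_{A,\tau-\epsilon}(w_0+\sqrt\epsilon\,\xi)$ converges to a nonzero multiple of $e^{w_0\partial_\xi^2}\xi^m$. The squares of the roots of this limit have a negative sum, so some roots are nonreal. This contradicts Hurwitz's theorem. Hence the roots $\mu_i$ are simple and smooth.

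From $\partial_\tau f=-\mathcal Tf$ we get $\partial_\tau\mu_i=a+2\sum_{k\ne i}\mu_i/(\mu_i-\mu_k)$, which is the first identity in (A.1). The other two follow from the semigroup property and the scaling $\Phi_{c^2\tau}(cA)=c\Phi_\tau(A)$. Finally, the gradient flow of a convex function is nonexpansive, and so is the map from a matrix to its singular values. ∎

By (A.1), $x^*=\Phi_1(0)$ is fixed by the flow, so it minimizes $H$. Since $\nabla^2H\succeq I$, the usual inequalities for convex gradient flows give, for $u>0$,

$$|\nabla H|^2\ge2H,\qquad D(e^uM)\ge e^{2u}D(M),\tag{A.2}$$

$$H(\Psi_ux)\le H(x')+\frac{|x-x'|^2}{2u},\qquad|\Psi_ux-x|^2\le u\{H(x)-H(\Psi_ux)\}.\tag{A.3}$$

Also, $S_u(A)$ is nonincreasing in $u$, and $D(M)>0$ for $M\neq0$ because $|\Phi_1(M)|^2=\|M\|_F^2+pq$.

The next two lemmas show that the smoothed spectrum has few effective degrees of freedom.

**Lemma 2.** Let $\tau>0$, $\zeta=\Phi_\tau(A)$, $\Gamma_{ik}=\langle\nabla_A\zeta_i,\nabla_A\zeta_k\rangle$ and $b=(\frac12\Delta_A-\partial_\tau)\zeta$. Then $\Gamma$ has nonnegative entries, $0\preceq\Gamma\preceq I$, and

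$$\operatorname{tr}\Gamma\le1+\sum_{i<p}\min\{1,2\delta_i(\zeta)^2/\tau\},\tag{A.4}$$

$$\langle e,b\rangle\le\sum_{i<k}\Gamma_{ik}\frac{e_i-e_k}{\zeta_i-\zeta_k}+\frac{|e|}{\sqrt\tau}\qquad\text{for all }e\in\mathbb R^p.\tag{A.5}$$

In particular, $\sum_{i<k}\Gamma_{ik}^2\le\operatorname{tr}\Gamma/2$.

*Proof.* By continuity, assume that $A$ has singular values $x\in\mathcal C$. Their gradients are orthonormal, so $\Gamma=JJ^T$ with $J=\partial\zeta/\partial x$. Lemma 1 gives $\|J\|_{op}\le1$.

We have $\partial_\tau J=-\frac12\nabla^2V(\zeta)J$, starting from the identity. The matrix $\nabla^2V$ has negative off-diagonal entries and nonnegative row sums. Hence $J$ has positive entries and row sums at most one, and $\Gamma_{ii}\le\max_jJ_{ij}\le1$.

*Step 1: proof of (A.4).* It suffices to show that $J_{ij}\le2\delta_i(\zeta)^2/\tau$ for $i<p$. Put $\lambda_j=x_j^2$, $\mu_i=\zeta_i^2$, and
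$$g=e^{-\tau\mathcal T}\prod_{m\ne j}(w-\lambda_m),\qquad\tilde g=g-\tau g'.$$
Since $[\mathcal T,w]=2w\partial_w+a$ and $[\mathcal T,[\mathcal T,w]]=2\mathcal T$, the polynomial $f=f_{A,\tau}$ satisfies

$$f=w\tilde g-\tau(w\tilde g'+a\tilde g)-\lambda_jg.\tag{A.6}$$

We have $g(\mu_i)/f'(\mu_i)=\partial\mu_i/\partial\lambda_j>0$ for all $i$. So the $p-1$ roots of $g$ satisfy $y_i\in(\mu_{i+1},\mu_i)$. The function $\tilde g/g=1-\tau\sum_k(w-y_k)^{-1}$ has positive derivative and one zero $\tilde y_k$ to the right of each pole. These are all the roots of $\tilde g$. None equals $\mu_i$, since (A.6) would then give $\tilde g'(\mu_i)/g(\mu_i)<0$.

Define
$$\omega_1(\xi)=\xi-\tau\sum_k\frac{\xi}{\xi^2-y_k},\qquad\omega_2(\xi)=\xi-\frac{a\tau}\xi-\tau\sum_k\frac{\xi}{\xi^2-\tilde y_k}.$$
These functions have positive derivatives and do not depend on $x_j$. By (A.6), $\omega_1(\zeta_i)\omega_2(\zeta_i)=x_j^2$. Differentiating in $x_j$ gives
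$$J_{ij}\,(\omega_1'\omega_2+\omega_1\omega_2')(\zeta_i)=2x_j.$$
Thus $\omega_1(\zeta_i)$ and $\omega_2(\zeta_i)$ are both positive, and the AM–GM inequality yields $J_{ij}\le\{\omega_1'(\zeta_i)\omega_2'(\zeta_i)\}^{-1/2}$.

Positivity of $\omega_1(\zeta_i)=\zeta_i\tilde g(\mu_i)/g(\mu_i)$ forces $\mu_{i+1}<y_i<\tilde y_i<\mu_i$. So each of $\omega_1,\omega_2$ has a pole of residue $-\tau/2$ within distance $\delta_i(\zeta)$ of $\zeta_i$. All residues are negative, so both derivatives are at least $\tau/\{2\delta_i(\zeta)^2\}$. This proves (A.4).

*Step 2: proof of (A.5).* By its definition, $f$ satisfies $(\frac12\Delta_A-\partial_\tau)f=0$. Dividing by $f=\prod_k(w-\mu_k)$ and taking the residue at $\mu_i$ gives
$$(\tfrac12\Delta_A-\partial_\tau)\mu_i=\sum_{k\ne i}\frac{\langle\nabla\mu_i,\nabla\mu_k\rangle}{\mu_i-\mu_k}.$$
In terms of $\zeta$, this reads
$$b_i=\sum_{k\ne i}\frac{\Gamma_{ik}}{\zeta_i-\zeta_k}-\sum_{k}\frac{\Gamma_{ik}}{\zeta_i+\zeta_k}.$$
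The second sum lies between $0$ and $(Jv)_i$, where $v=J^T(1/\zeta_k)_k=\nabla_x\log\prod_k\zeta_k$. It remains to show that $|v|^2\le1/\tau$. By (2),
$$\Pi:=\prod_k\zeta_k^2=\sum_{m=0}^pe_m(\lambda)\tau^{p-m}\frac{(q-m)!}{(q-p)!}.$$
This is multiaffine in $\lambda$ with nonnegative coefficients, so $\lambda_j\partial_{\lambda_j}\Pi\le\Pi$. From $\sum_j\partial_{\lambda_j}e_{m+1}=(p-m)e_m$ and $p\le q$, we get $\sum_j\partial_{\lambda_j}\Pi\le\Pi/\tau$. Hence $|v|^2=\sum_j\lambda_j(\partial_{\lambda_j}\log\Pi)^2\le1/\tau$. ∎

**Lemma 3.** Let $G(x)=1+\sum_{i<p}\min\{1,\delta_i(x)^2\}$. Then $G(x)\le C\{1+H(x)\}^{6/7}$.

*Proof.* We first bound the gaps $\delta_i^*=\delta_i(x^*)$. Let $\alpha=q-p$. By (2), $f_{0,1}$ is a multiple of the Laguerre polynomial $L_p^{(\alpha)}$. So the $x_i^*$ are the positive zeros of $U(\xi)=\xi^{\alpha+1/2}e^{-\xi^2/2}L_p^{(\alpha)}(\xi^2)$, which solves (Szegő 1975, (5.1.2))
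$$U''+QU=0,\qquad Q(\xi)=4p+2\alpha+2-\xi^2-(\alpha^2-\tfrac14)\xi^{-2}.$$
Let $(\xi_-,\xi_+)$ be the interval of positive $\xi$ on which $Q>0$. It contains all these zeros, because $U^2$ is convex outside it and vanishes at $0$ and $\infty$. Factoring $\xi^2Q$ as a quadratic in $\xi^2$ shows that $Q\ge(\xi_+-\xi)(\xi-\xi_-)$ on this interval, and that its length $\varpi$ is at least $2\sqrt p$. Thus $Q\ge\varpi\rho/2$, where $\rho(\xi)$ is the distance to the nearer endpoint.

Let $m_i\ge\delta_i^*/4$ be the minimum of $\rho$ on the middle half of the $i$th gap. Sturm's comparison theorem gives $\delta_i^*\le C(\varpi m_i)^{-1/2}$. Also, $\rho\le4m_i$ on the whole gap. Therefore
$$\max_i\delta_i^*\le Cp^{-1/6},\qquad\sum_i(\delta_i^*)^2\le C\int_{\xi_-}^{\xi_+}(\varpi\rho)^{-1/2}\,d\xi\le C.$$

Now put $r_i=\delta_i(x)/\delta_i^*$ and $\beta(r)=r-1-\log r$. Subtracting from each convex term of $H$ its tangent at $x^*$ gives $H(x)\ge\sum_i\beta(r_i)$. If $r_i\le2$, then $\delta_i(x)^2\le4(\delta_i^*)^2$. Otherwise $\min\{1,\delta_i(x)^2\}\le r_i\delta_i^*\le7\beta(r_i)\delta_i^*$. Hence
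$$G\le\min\{p,\;C+Cp^{-1/6}H\}\le C(1+H)^{6/7}.\qquad∎$$

**Lemma 4.** For $0<t\le1/2$, $E\exp S_t(Z)\le\exp(Ct^{-28})$.

*Proof.* Let $\mathcal L=\Delta-y\cdot\nabla$ be the Ornstein–Uhlenbeck generator on $\mathbb R^{p\times q}$. For $0<u\le t$, write $\zeta=\Psi_u(y)$. Let $\Gamma_u$ and $b_u$ be $e^{-2u}$ times the quantities of Lemma 2 at $A=e^{-u}y$ and $\tau=1-e^{-2u}\ge u$. Then $\Gamma_u$ is the Gram matrix of the $\nabla_y\zeta_i$, and $\mathcal L\zeta=-\nabla H(\zeta)+2b_u$.

Put $N=\operatorname{tr}\Gamma_u$ and $F=|\nabla H(\zeta)|^2$, and let a dot denote $\partial_u$. By (A.1),
$$\dot N=-2\operatorname{tr}(\nabla^2H\,\Gamma_u),\qquad-\dot F=2\langle\nabla H,\nabla^2H\,\nabla H\rangle\ge2\sum_{i<k}\Big(\frac{\partial_iH-\partial_kH}{\zeta_i-\zeta_k}\Big)^2.$$
Also, $|\nabla S_u|^2\le e^{-2u}F\le(1-u)F$. The chain rule, (A.5) with $e=\nabla H$, and the Cauchy–Schwarz inequality give

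$$\mathcal LS_u+|\nabla S_u|^2\le-uF-\tfrac12\dot N+\sqrt{-N\dot F}+2\sqrt{F/u}.\tag{A.7}$$

Let $v=u-t/2$, and let $[\,\cdot\,]$ denote the average over $u\in[t/2,t]$ with density proportional to $v^{27}$. Integrating by parts and dropping the nonpositive boundary terms,
$$[-\dot N]\le27[N/v],\qquad[-v^2\dot F]\le29[vF].$$
We also have
$$\sqrt{-N\dot F}\le-\frac{v^2\dot F}{116}+\frac{29N}{v^2},\qquad2\sqrt{F/u}\le\frac{uF}4+\frac4{u^2}.$$
By (A.4) and Lemma 3, $N\le Cu^{-1}(1+S_u)^{6/7}$.

Set $\bar S=[S_u]\ge S_t$. Average (A.7), and use Jensen's inequality, $F\ge2S_u$ and Young's inequality. This gives
$$\mathcal L\bar S+|\nabla\bar S|^2\le\big[-uS_u+Cv^{-3}(1+S_u)^{6/7}\big]\le\big[-\tfrac u2S_u+Cv^{-27}\big]\le-\tfrac t4\bar S+Ct^{-27}.$$
Consequently $\mathcal Le^{\bar S}\le-e^{\bar S}+\exp(Ct^{-28})$. For the Ornstein–Uhlenbeck process $y_r$ started at zero, Itô's formula and localization yield
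$$Ee^{\bar S(y_r)}\le e^{-r+\bar S(0)}+\exp(Ct^{-28}).$$
Let $r\to\infty$ and apply Fatou's lemma. ∎

For $x,x'\in\mathcal C$, let $r_{jk}^\pm=(x_j'\pm x_k')/(x_j\pm x_k)$, $r_j=x_j'/x_j$ and $\chi(r)=r+r^{-1}-2$. Define
$$\Xi(x,x')=\langle\nabla V(x)-\nabla V(x'),x-x'\rangle=\sum_{j<k}\{\chi(r_{jk}^-)+\chi(r_{jk}^+)\}+a\sum_j\chi(r_j).$$
Let $\Xi^\circ$ be the last expression with $a$ replaced by $a-1=q-p$.

**Lemma 5.** For $u\ge0$ and $0<h\le1/4$,
$$E\,|\Psi_{u+h}(M+Z)-\Phi_1(e^{-u-h}M)|^2\le Ch^{-6}\{1+D(e^{-u}M)\}^{6/7}.$$

*Proof.* Put $\varrho=e^{-u}$, $A=\varrho M$ and $\eta=e^{2h}-1\in[h,1]$. For a standard matrix Brownian motion $W_v$, $0\le v\le1$, define
$$\zeta_v=\Phi_{1+(\eta-\varrho^2)v}(A+\varrho W_v),\qquad z_v=\Phi_{1+\eta v}(A).$$
Then $\zeta_0=z_0$, and by scaling the quantity to be bounded is $e^{-2h}E|\zeta_1-z_1|^2$. The smoothing parameter of $\zeta_v$ is always at least $\eta$.

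Write $\Xi=\Xi(\zeta_v,z_v)$ and $N=\operatorname{tr}\Gamma$. By Itô's formula and (A.1), $\zeta_v$ has drift $\varrho^2b-\frac\eta2\nabla V(\zeta_v)$. So $|\zeta_v-z_v|^2$ has drift
$$-\eta\Xi+\varrho^2\{2\langle\zeta_v-z_v,b\rangle+N\}.$$
In (A.5) with $e=\zeta_v-z_v$, the difference quotient equals $1-r_{ik}^-\le\chi(r_{ik}^-)^{1/2}$. Since $\Gamma_{ik}\ge0$,
$$2\langle\zeta_v-z_v,b\rangle\le\sqrt{2N\Xi}+\frac{2|\zeta_v-z_v|}{\sqrt\eta}\le\frac{\eta\Xi}2+\frac{N+1}\eta+|\zeta_v-z_v|^2.$$

Let $\kappa=2+4/\eta^2$. Each index with $\delta_i(\zeta_v)>\kappa\delta_i(z_v)$ contributes at least $4/\eta^2$ to $\Xi$. Hence (A.4) gives
$$N\le2\kappa^2G(z_v)/\eta+\eta^2\Xi/4.$$
The terms in $\Xi$ now cancel, and the drift is at most $C\eta^{-6}G(z_v)+|\zeta_v-z_v|^2$.

Finally, $z_v=\sqrt T\,\Phi_1(A/\sqrt T)$ with $T=1+\eta v\in[1,2]$. So $G(z_v)\le C\{1+D(A)\}^{6/7}$ by Lemma 3 and (A.2). Gronwall's inequality completes the proof. ∎

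The next two lemmas show that slight smoothing nearly preserves the transport distance between two laws $P_M$ and $P_{M'}$.

**Lemma 6.** For $x,x'\in\mathcal C$ and $0<h\le1$,
$$|x-x'|\le|\Psi_hx-\Psi_hx'|+C+C\sqrt{h\{|x-x'|^2+\Xi^\circ(x,x')\}}.$$

*Proof. Step 1.* We show that $\Xi(\Psi_ux,\Psi_ux')$ is nonincreasing in $u$. Since $\Xi$ is unchanged by a common scaling, we may use the flow $\dot x=-\nabla V(x)$.

Place unit masses at the points $\pm x_j$ and a mass $a-\frac12$ at zero. Call the positions $\xi_j$ and the masses $m_j$, and do the same for $x'$. Put $\xi_{jk}=\xi_j-\xi_k$ and $r_{jk}=\xi_{jk}'/\xi_{jk}$. Then $\dot\xi_j=\sum_{k\ne j}m_k/\xi_{jk}$ and $2\Xi=\sum_{j<k}m_jm_k\chi(r_{jk})$. Direct differentiation gives
$$\frac{d}{du}\chi(r_{jk})=\Big(r_{jk}-\frac1{r_{jk}}\Big)\Big\{\frac{(m_j+m_k)(r_{jk}^{-2}-1)}{\xi_{jk}^2}+\sum_{l\ne j,k}m_l\frac{1-(r_{jl}r_{kl})^{-1}}{\xi_{jl}\xi_{kl}}\Big\}.$$
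The first term is nonpositive. Group the others by triples $\xi_1>\xi_2>\xi_3$. Write $\theta=\xi_{12}/\xi_{13}$, $r=r_{12}$, $r'=r_{23}$ and $\bar r=r_{13}=\theta r+(1-\theta)r'$. The contribution of the triple to the derivative of $2\Xi$ is $m_1m_2m_3/(\xi_{12}\xi_{23}rr'\bar r)$ times
$$\theta(r^2-1)(\bar rr'-1)+(1-\theta)(r'^2-1)(\bar rr-1)-(\bar r^2-1)(rr'-1)=-2\theta(1-\theta)(r-r')^2.$$
This proves the monotonicity.

The derivative of $|\Psi_ux-\Psi_ux'|^2$ is $-2|\Psi_ux-\Psi_ux'|^2-2\Xi(\Psi_ux,\Psi_ux')$. Therefore

$$|x-x'|^2\le|\Psi_hx-\Psi_hx'|^2+2h\{|x-x'|^2+\Xi(x,x')\}.\tag{A.8}$$

If $a\ge2$, then $\Xi\le2\Xi^\circ$ and the lemma follows.

*Step 2.* Let $a=1$. By symmetry assume $r_p\ge1$, and put $\kappa=2+\Xi^\circ(x,x')+|x-x'|$. For $j<p$, the ratio $r_j$ lies between $r_{jp}^-$ and $r_{jp}^+$. So $\chi(r_j)\le\chi(r_{jp}^-)+\chi(r_{jp}^+)$, and $r_j<\kappa$.

Let $\tilde x$ be $x$ with its last coordinate replaced by $\max\{x_p,x_p'/\kappa\}$. Since $r_j<\kappa$ for $j<p$, we have $\tilde x\in\mathcal C$, and the new ratios $\tilde r_{jp}^\pm$ lie between $r_{jp}^-$ and $r_{jp}^+$. Hence
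$$\Xi(\tilde x,x')\le3\Xi^\circ(x,x')+\kappa.$$
If $\tilde x\ne x$, then $x_p<x_p'/2$, so $|\tilde x-x|\le x_p'/\kappa\le2$. Now apply (A.8) to $(\tilde x,x')$ and use that $\Psi_h$ is nonexpansive. ∎

Let $\mathcal I(M)=\int|\nabla\log\ell_M|^2dP_M$, and let $W_2$ be the quadratic Wasserstein distance. The curve $u\mapsto P_{e^{-u}M}$ is an Ornstein–Uhlenbeck evolution. Write $P_u$, $K_u$, $\mathcal I_u$ for the quantities along it. We use the following standard facts (Bakry, Gentil, and Ledoux 2014, chap. 5; Ambrosio, Gigli, and Savaré 2008, chap. 11):

- $\dot K_u=-\mathcal I_u\le-2K_u$, and $\mathcal I_u$ is nonincreasing.
- For every $u'$ and almost every $u$, $\frac12\frac d{du}W_2^2(P_u,P_{u'})\le K_{u'}-K_u$.

Integrating the second fact gives

$$W_2^2(P_u,P_{u+\theta})\ge2\int_u^{u+\theta}(K_v-K_{u+\theta})\,dv\ge\theta^2\mathcal I_{u+\theta}\ge\theta(K_{u+\theta}-K_{u+2\theta}).\tag{A.9}$$

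**Lemma 7.** Let $x,x'$ be the singular values of the optimal coupling $(Y,Y')$ of $P_M$ and $P_{M'}$. Then $E|x-x'|^2=W_2^2(P_M,P_{M'})$ and
$$E\{|x-x'|^2+\Xi^\circ(x,x')\}\le\{\mathcal I(M)^{1/2}+\mathcal I(M')^{1/2}\}^2.$$

*Proof.* Both laws have smooth positive densities on the whole space. So $Y'=T(Y)$, where the Brenier map $T$ is a smooth diffeomorphism with $\nabla T\succ0$ (Cordero-Erausquin and Figalli 2019). By uniqueness, $T(O_1yO_2)=O_1T(y)O_2$.

Let $y$ be diagonal with entries $x\in\mathcal C$. Equivariance under sign changes makes $T(y)$ diagonal, with entries $x'$, say. Let $E_{jk}$ denote the matrix units. Differentiating equivariance along plane rotations shows that $\nabla T(y)$ has eigenvectors $E_{jk}\pm E_{kj}$ with eigenvalues $r_{jk}^\mp$ for $j<k\le p$. It also has eigenvectors $E_{jk}$ with eigenvalue $r_j$ for $k>p$.

These eigenvalues are positive. Strict monotonicity of $T$, applied to $y$ and to $y$ with its last row negated, gives $x_p'>0$. Thus $x'\in\mathcal C$ and $|x-x'|=\|T(y)-y\|_F$. Since $\chi\ge0$ on the remaining eigenvalues,
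$$\Xi^\circ(x,x')\le\operatorname{tr}\{\nabla T+(\nabla T)^{-1}-2I\}.$$

As in Cordero-Erausquin (2002), integrate by parts for $T$ under $P_M$ and for $T^{-1}$ under $P_{M'}$. Cutoffs can be removed because the divergences are nonnegative and the maps and scores are square integrable. This yields
$$E\,\Xi^\circ+W_2^2\le E\langle\nabla\log\ell_{M'}(Y')-\nabla\log\ell_M(Y),\,Y'-Y\rangle\le W_2\{\mathcal I(M)^{1/2}+\mathcal I(M')^{1/2}\}.$$
In particular, $W_2$ is at most the term in braces, and the claim follows. ∎

**Lemma 8.** Let $\varphi$ be finite and nondecreasing on $[0,t]$, with $\varphi(0)\ge\Lambda\ge t^{-400}$. There are $u_0\ge0$ and $h>0$ with $u_0+h\le t$ such that $\Lambda'=\varphi(u_0)$ satisfies
$$\varphi(u_0+h)\le2^{400}\Lambda',\qquad\Lambda'\ge(2h)^{-400},\qquad h\Lambda'\ge t\Lambda/2.$$

*Proof.* Take $u_0=t(1-2^{-k})$ and $h=t2^{-k-1}$ for the least $k\ge0$ at which the first inequality holds. Such a $k$ exists because $\varphi$ is bounded. Then $\Lambda'\ge2^{400k}\Lambda$, which gives the other two inequalities. ∎

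## Appendix B: Proof of Theorems

**Proof of Theorem 3.** Part (i) follows from Lemma 4 and Markov's inequality, since $Ct^{-28}\le tL/2$. The rest of the proof has three steps.

*Step 1: part (ii).* By (A.2), $D(e^{-2t}M)\ge\Lambda:=e^{4t}L$. Apply Lemma 8 to $\varphi(v)=D(e^{v-2t}M)$, and set
$$u=2t-u_0-h\ge t,\qquad\zeta=\Psi_{u+h/2}(M+Z),\qquad z=\Phi_1(e^{-u-h/2}M).$$
Lemma 5 gives $E|\zeta-z|^2\le Ch^{-6}\Lambda'^{6/7}$. This is at most $th\Lambda'/4$, because $\Lambda'\ge(2h)^{-400}$ and $h\le t\le t_0$. By (A.1) and (A.3),
$$\Lambda'=H(\Psi_{h/2}z)\le H(\zeta)+|\zeta-z|^2/h\le S_t(M+Z)+|\zeta-z|^2/h.$$
Since $(1+t)L\le(1-t)\Lambda'$, the event $S_t(M+Z)\le(1+t)L$ forces $|\zeta-z|\ge\sqrt{th\Lambda'}$. The variable $|\zeta-z|$ is a 1-Lipschitz function of $Z$ with mean at most half of this value. Gaussian concentration bounds the probability by $e^{-th\Lambda'/8}\le e^{-t^2L/16}$.

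*Step 2: an upper bound on the information.* We claim that for every $M$,

$$K(M)\ge\Lambda\ge t^{-400}\quad\Longrightarrow\quad D(e^tM)\ge(1-t)\Lambda.\tag{B.1}$$

Apply Lemma 8 to $\varphi(v)=K(e^vM)$, and put $M_0=e^{u_0+h}M$. Let $P_u$, $K_u$, $\mathcal I_u$ and $D_u$ refer to $e^{-u}M_0$, and let $z_u=\Phi_1(e^{-u}M_0)$. Then $K_h=\Lambda'$ and $K_0\le C\Lambda'$. It suffices to prove $D_0\ge(1-t)\Lambda'$, so we may assume $D_0\le\Lambda'$.

Put $\theta=h/2$ and $\epsilon=h^7$. For $u\ge\theta$ we have $\mathcal I_u\le K_0/\theta\le C\Lambda'/h$. Couple $P_u$ and $P_{u+\theta}$ as in Lemma 7, and apply Lemma 6 with smoothing time $\epsilon$. Then use Lemma 5 to replace the two smoothed spectra by $z_{u+\epsilon}$ and $z_{u+\theta+\epsilon}$. We obtain
$$\begin{aligned}W_2(P_u,P_{u+\theta})&\le|z_{u+\epsilon}-z_{u+\theta+\epsilon}|+C\epsilon^{-3}\Lambda'^{3/7}+C\sqrt{\epsilon\Lambda'/h}\\&\le\sqrt{\theta(D_{u+\epsilon}-D_{u+\theta+\epsilon})}+Ch^3\sqrt{\Lambda'}.\end{aligned}$$
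The second line uses (A.3) and $\Lambda'^{-1/14}\le Ch^{28}$.

Combine this with (A.9) at $u=\theta,2\theta,\dots,m\theta$, where $m=\lceil\theta^{-2}\rceil$. By the triangle inequality in $\mathbb R^m$ and telescoping,
$$\sqrt{K_h-K_{(m+2)\theta}}\le\sqrt{D_0}+C\sqrt{m/\theta}\;h^3\sqrt{\Lambda'}\le\sqrt{D_0}+Ch^{3/2}\sqrt{\Lambda'}.$$
Moreover, $K_{(m+2)\theta}\le e^{-2/\theta}K_0\le Ce^{-4/h}\Lambda'$. Hence $D_0\ge(1-Ch^{3/2})\Lambda'\ge(1-t)\Lambda'$, which proves (B.1).

*Step 3: part (iii).* By (A.2), $D(e^{2t}M)\le e^{-4t}L<(1-t)e^{-2t}L$. Applying (B.1) to $e^tM$ gives $K(e^tM)<e^{-2t}L$. Therefore
$$K(M)\le e^{-4t}L\le(1-2t)L,\qquad\mathcal I(M)\le K(e^tM)/t\le L/t.$$
By invariance, $\log\ell_M$ has the same law under $P_M$ as $\log\ell_M(M+Z)$. Its mean is $K(M)$, and its variance is at most $\mathcal I(M)$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives the first claim.

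For the second claim, any test $\phi$ satisfies
$$\int\phi\,dP_M\le P_M\{\log\ell_M>(1-t)L\}+e^{(1-t)L}\int\phi\,d\gamma.\qquad∎$$

**Proof of Theorem 4.** If $K(M)\ge t^{-500}$, then (B.1) and (A.2) give $D(e^{4t}M)\ge e^{6t}(1-t)K(M)\ge K(M)$. This proves the upper bound.

For the lower bound, we may assume $L:=D(e^{-4t}M)\ge t^{-500}$. Apply the data processing inequality to the event $\{S_t>(1+t)L\}$. Parts (i) and (ii) of Theorem 3 yield
$$K(M)\ge(1-e^{-t^2L/16})(1+t/2)L-\log2\ge L.\qquad∎$$

**Proof of Theorem 1.** Decrease $t_0$ so that Theorem 3 also applies with $3t$. Write
$$A_l=\sqrt n\widehat B_l/\sigma=M_l+Z_l+R_l,$$
where $M_l=\sqrt nB_l/\sigma$ and each $Z_l$ has law $\gamma$. For $l\notin\mathcal B$, (A.3) and Lemma 1 give
$$S_{3t}(M_l+Z_l)-tL/2\le S_{2t}(A_l)\le S_t(M_l+Z_l)+tL/2.$$

Call $l$ *large* if $S_{2t}(A_l)>(1+2t)L$. If $l\in\mathcal M$ and $n\ge e^{24t}n^*(B_l)$, then $D(e^{-12t}M_l)\ge L$. By Theorem 3(ii) with $3t$, such an $l$ is large except with probability $e^{-t^2L/2}$.

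By Theorem 3(i), the expected number of large indices outside $\mathcal M\cup\mathcal B$ is at most $se^{-(1+t/2)L}=de^{-tL/2}$. So there are at most $d/2$ of them, except with probability $2e^{-tL/2}$. In that case (A2) shows that at most $d$ indices are large, and all of them are selected. A union bound completes the proof. ∎

**Proof of Theorem 2.** Subtract the known effects from the responses, and form $A_l=\sqrt n\widehat B_l/\sigma$ from the residuals. Put $M=\sqrt nB/\sigma$, so that $D(e^{4t}M)\le L$.

Let $\mathbb P_0$ be the law of the data with no added covariate, and let $\mathbb P_l$ be the law given $l^*=l$. Then $d\mathbb P_l/d\mathbb P_0=\ell_M(A_l)$, and $A_l$ has law $P_M$ under $\mathbb P_l$. For any selected set $\widetilde{\mathcal M}$, Theorem 3(iii) gives
$$\mathbb P_l(l\in\widetilde{\mathcal M})\le(t^3L)^{-1}+e^{(1-t)L}\,\mathbb P_0(l\in\widetilde{\mathcal M}).$$
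Average over the at least $s/2$ possible values of $l$, and use $|\widetilde{\mathcal M}|\le d=se^{-L}$. ∎

**Proof of Corollary 1.** (i) Let $\|\cdot\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values. It is a 1-Lipschitz norm, and $E\|Z\|_{(r)}\le2\sqrt{rq}$. So the test that rejects when it exceeds $T=2\sqrt{rq}+\sqrt{2L}$ has level $e^{-L}$. Its power is at least $1-e^{-L}$ at any $M$ of rank $r$ with $\|M\|_F>2T$. Theorem 3(iii) then forces $D(e^{4t_0}M)>L$, which proves (i).

(ii) Let $r=\lceil p^{1/3}\rceil$. By (i), $M=\sqrt nB/\sigma$ satisfies $\|M\|_F^2=o(p^{5/3})$. Hence
$$\|M+Z\|_{op}\le\|M\|_F/\sqrt r+O_P(\sqrt p)=o_P(\sqrt L),\qquad\|M+Z\|_F^2=p^2+o_P(p\sqrt L).$$
The critical value of $\|Z\|_{op}\ge Z_{11}$ is eventually at least $\sqrt L$. That of $\|Z\|_F^2\sim\chi^2_{p^2}$ is eventually at least $p^2+p\sqrt L$, by Cramér's moderate deviation theorem. Both powers therefore tend to zero. ∎
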